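# COMPARISON OF RUN LENGTHS FOR REVERSIBLE MARKOV CHAINS, AND FUSIBLE NUMBERS

Claude

*Autonomous unpublished manuscript*

Chernoff-type bounds for the empirical mean of a Markov chain improve as the run gets longer. This paper asks whether the deviation probability itself does, up to a constant factor. For stationary reversible finite-state chains in continuous time, we find all ratios $t/s$ for which the probability of exceeding a level at time $t$ is bounded by a constant, depending only on the ratio, times the probability at time $s$. These ratios are $1,\frac32,\frac74,\frac{15}8,\dots,2,\frac94,\dots$. They are described by the fusible numbers and form a well-ordered set of order type $\varepsilon_0$. At every other ratio the comparison fails, even for chains with arbitrarily large spectral gap. In discrete time only integer ratios work for all reversible chains, while the fusible ratios reappear for long runs of multiplicative symmetrizations.

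*AMS subject classifications.* 60J27, 60J10, 60E15, 60F10.

*Key words and phrases.* Markov chain, deviation probability, reversibility, fusible numbers.

**1. Introduction.** Let $(X_u)$ be an irreducible continuous-time Markov chain on a finite set $G$, with generator $\Lambda$ and stationary distribution $\pi$. For $f:G\to\mathbb R$, put $S_t=\int_0^t f(X_u)\,du$. A simulation of length $t$ estimates $\pi f$ by $S_t/t$, and we would like to know whether a longer run can be much less reliable than a shorter one. More precisely, for which ratios $r=t/s$ is there a constant $C$, depending only on $r$, such that

$$P_\pi[S_t/t\ge\gamma]\le C\,P_\pi[S_s/s\ge\gamma] \tag{1}$$

for every reversible chain, every $f$ and every real $\gamma$?

Following Gillman (1993), Lezaud (1998) bounded these probabilities in terms of the spectral gap and the variance of $f$, and used the bounds to choose the length of a simulation. Sharper or more general bounds are due to León and Perron (2004), Paulin (2015), Jiang, Sun and Fan (2018), Huang and Li (2024) and Zhu (2026), among others. Such bounds decrease with the length of the run. For a reversible chain in continuous time, so does the variance of $S_t/t$, by the spectral theorem. Neither fact compares the two probabilities in (1).

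For independent, identically distributed samples, Proschan (1965) proved monotonicity when the density is symmetric and log-concave. Montgomery-Smith (1993) compared tails in general, at the price of constant factors in both the probability and the level. For Markov chains, the only case of (1) that we know from earlier work is the elementary one: if $r$ is an integer, cutting the run into $r$ blocks gives $C=r$.

The purpose of this paper is to answer the question completely. The answer involves a set that comes from a puzzle about measuring time with fuses. A fuse that burns for one hour, lit at its two ends at times $a$ and $b$, goes out at time $(a+b+1)/2$. The set $\mathcal F$ of *fusible numbers* is the smallest set containing $0$ such that

$$a,b\in\mathcal F,\quad |a-b|<1\quad\Longrightarrow\quad \frac{a+b+1}{2}\in\mathcal F. \tag{2}$$

We call $r$ *admissible* if there are numbers $0=x_0\le x_1\le\dots\le x_k=r-1$ such that

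$$x_{i+1}-x_i\le1\quad(i<k),\qquad x_i\in\mathcal F\ \text{ and }\ r-1-x_i\in\mathcal F\quad(i\le k). \tag{3}$$

The following theorem is proved in Section 3. In it, $\lambda_1$ is the smallest positive eigenvalue of $-\Lambda$.

**THEOREM 1.1.** *Let $s,t>0$ and $r=t/s$.*

(i) *If $r$ is admissible, then (1) holds for every irreducible reversible chain on a finite set, every $f$ and every $\gamma$, with an explicit constant $C$ depending only on $r$.*

(ii) *If $r$ is not admissible, there are $\delta,\theta>0$, depending only on $r$, with the following property. For every $C>0$ there are an irreducible reversible chain on a finite set with $s\lambda_1\ge C$, a function $f$ with $\pi f=0$ and $\|f\|_\infty\le1$, and a level $\gamma\in[1/3,1/2]$, such that*

$$C\,P_\pi[S_s/s\ge\gamma-\delta]<P_\pi[S_t/t\ge\gamma+\delta]^{1+\theta}. \tag{4}$$

REMARK 1. The admissible ratios up to $9/4$ are the numbers $2-2^{-j}$, $j\ge0$, together with $2$ and $9/4$. For $r=2-2^{-j}$ we may take $C=2+j^2$. Thus lengthening a run by 50 percent can at most triple the deviation probability, whereas lengthening it by 60 percent can multiply that probability by any factor.

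REMARK 2. Every admissible ratio is a dyadic rational, so (ii) applies to arbitrarily large ratios, such as $1000+1/3$. The set $\mathcal R$ of admissible ratios is well ordered. Its order type is $\varepsilon_0$, the first ordinal $\alpha$ with $\omega^\alpha=\alpha$.

REMARK 3. In (ii) both runs may last arbitrarily many relaxation times. Because of the exponent $1+\theta$, the failure is visible even on the logarithmic scale.

Fuses enter because a stationary reversible run of unit length consists of two conditionally independent arms, issuing from any of its points, whose lengths add up to 1. Combining such a reflection with the Cauchy–Schwarz inequality is the method of reflection positivity [Fröhlich, Israel, Lieb and Simon (1978)]. Folding one path onto another was used by Kopparty and Rossman (2011) and Sağlam (2018) to compare numbers of walks of different lengths. We are not aware of an earlier link between these ideas and the fusible numbers.

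The paper is arranged as follows. Section 2 collects what we need about $\mathcal F$ and describes $\mathcal R$. Section 3 proves Theorem 1.1 and shows that only integer ratios survive without reversibility. Section 4 treats discrete time. Section 5 draws some consequences for simulation.

**2. Fusible numbers.** The fusible numbers were introduced by Erickson and studied by Xu (2012). We use the following theorem of Erickson, Nivasch and Xu (2022): *the set $\mathcal F$, with the usual order of the real line, is well ordered, and its order type is $\varepsilon_0$.* Only the well-ordering is needed for Theorem 1.1.

It allows us to define, for every real $y$,

$$d(y)=\min\{z-y:\ z\in\mathcal F,\ z\ge y\}.$$

This is a variant of the margin function considered in those papers. It vanishes exactly on $\mathcal F$. It is Borel and locally bounded, because $y+d(y)$ is nondecreasing.

**LEMMA 2.1.** *The set $\mathcal F$ is closed under addition and contains $1$. For all real $y$ and all $\alpha,\beta\ge0$ with $\alpha+\beta=1$,*

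$$2d(y)\le d(y-\alpha)+d(y-\beta). \tag{5}$$

PROOF. For $x\in\mathcal F$, the set $\{z:x+z\in\mathcal F\}$ contains $0$ and is closed under the operation (2), so it contains $\mathcal F$. Since $1/2\in\mathcal F$, also $1\in\mathcal F$.

Consider the fusible numbers $a=y-\alpha+d(y-\alpha)$ and $b=y-\beta+d(y-\beta)$, and put

$$z=\frac{a+b+1}{2}=y+\frac{d(y-\alpha)+d(y-\beta)}{2}.$$

We must find a fusible number in $[y,z]$. If $|a-b|<1$, then $z$ is one. Otherwise $\min(a,b)+1$ is one: it is at most $z$, and it is at least $y$ because $a,b\ge y-1$. □

**PROPOSITION 2.2.** *We have $\mathcal R\subset1+\mathcal F$, and $k+z\in\mathcal R$ for every integer $k\ge1$ and every fusible $z\le k$. Consequently $\mathcal R$ is well ordered, with order type $\varepsilon_0$. Moreover,*

$$\mathcal R\cap(0,9/4]=\{2-2^{-j}:j\ge0\}\cup\{2,\,9/4\}.$$

PROOF. The inclusion is part of (3). For $r=k+z$, condition (3) is met by the numbers $0,1,\dots,k-1$ and $z,z+1,\dots,z+k-1$, arranged in increasing order. Thus $\mathcal R$ embeds in $\mathcal F$ and contains a translate of each initial segment $\mathcal F\cap[0,k]$. This gives the order type.

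If $z=(a+b+1)/2$ with $a\le b$, then $z\ge a+1/2$. Hence positive fusible numbers are at least $1/2$, and $z<1$ forces $a=0$. By induction, the fusible numbers below 1 are exactly the numbers $1-2^{-j}$. This settles $r\le2$.

If $r>2$, condition (3) writes $r-1$ as a sum of two positive fusible numbers. Each is equal to $1/2$ or at least $3/4$, so $r-1\ge5/4$. The sequence $0,1/2,5/4$ shows that $9/4\in\mathcal R$. □

**3. Comparison of run lengths in continuous time.** By a change of time scale we assume throughout this section that $s=1$, so that $t=r$. Norms and inner products are those of $l^2(\pi)$, on which each $e^{u\Lambda}$ is a contraction.

**3.1.** *Admissible ratios.* Here we prove Theorem 1.1(i). It suffices to show that $P_\pi[S_t>0]\le C\,P_\pi[S_1>0]$ for every $f$. Indeed, (1) follows on applying this to $f-\gamma'$ and letting $\gamma'\uparrow\gamma$. Put

$$\epsilon=P_\pi[S_1>0],\qquad g_y(x)=P_x[S_y>0].$$

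For $y\in\mathcal F$, let $\nu(y)$ be the least number of operations (2) in a formula that builds $y$ from $0$, counted with repetition. So $\nu(0)=0$, and every other fusible $y$ arises from some $a,b$ with $\nu(y)=\nu(a)+\nu(b)+1$.

**LEMMA 3.1.** *For every $y\in\mathcal F$, we have $\|g_y\|_2\le\nu(y)\sqrt\epsilon$.*

PROOF. We argue by induction on $\nu(y)$, starting from $g_0=0$. Let $y=(a+b+1)/2$ as above. The numbers $\alpha=y-a$ and $\beta=y-b$ are positive, and their sum is 1.

Choose a point according to $\pi$ and run two independent copies of the chain from it, with integrals $S$ and $S'$. By reversibility, $S_\alpha+S'_\beta$ has the law of $S_1$ under $P_\pi$. If $S_y>0$ and $S'_y>0$, then one of the three terms in

$$S_y+S'_y=(S_\alpha+S'_\beta)+(S_y-S_\alpha)+(S'_y-S'_\beta)$$

is positive. Therefore

$$\begin{aligned}\|g_y\|_2^2&=P[S_y>0,\ S'_y>0]\\ &\le\epsilon+P[S_y-S_\alpha>0,\ S'_y>0]+P[S_y>0,\ S'_y-S'_\beta>0]\\ &=\epsilon+\langle e^{\alpha\Lambda}g_a,g_y\rangle+\langle g_y,e^{\beta\Lambda}g_b\rangle\\ &\le\epsilon+\|g_y\|_2\,(\|g_a\|_2+\|g_b\|_2).\end{aligned}$$

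It follows that $\|g_y\|_2\le\sqrt\epsilon+\|g_a\|_2+\|g_b\|_2$. □

Now let $x_0,\dots,x_k$ satisfy (3), and put $y_i=t-1-x_i$. For each $i$, cut the run at the times $x_i$ and $x_i+1$, and consider the events

$$L_i=\{S_{x_i}>0\},\qquad M_i=\{S_{x_i+1}-S_{x_i}>0\},\qquad R_i=\{S_t-S_{x_i+1}>0\}.$$

Each $M_i$ has probability $\epsilon$, while $L_0$ and $R_k$ are empty.

Suppose that $S_t>0$ and that no $M_i$ occurs. Then, for every $i$, at least one of $L_i$ and $R_i$ occurs. In particular $R_0$ occurs. If $i$ is the last index for which $R_i$ occurs, then $i<k$ and $L_{i+1}$ occurs.

Since $x_{i+1}\le x_i+1$, the events $L_{i+1}$ and $R_i$ concern nonoverlapping time intervals. The Markov property, reversibility and Lemma 3.1 give

$$P_\pi[L_{i+1}\cap R_i]=\big\langle g_{x_{i+1}},\,e^{(x_i+1-x_{i+1})\Lambda}g_{y_i}\big\rangle\le\nu(x_{i+1})\,\nu(y_i)\,\epsilon.$$

This proves (1) with

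$$C=k+1+\sum_{i=0}^{k-1}\nu(x_{i+1})\,\nu(y_i). \tag{6}$$

For $r=2-2^{-j}$ we take $k=1$ and use $\nu(1-2^{-j})\le j$, which gives the constant of Remark 1. □

REMARK. Finiteness of $G$ played no role. The same proof applies to a stationary reversible Markov process on a general state space, with $f$ bounded and measurable.

**3.2.** *A separating function.* In this subsection and the next, $t$ is not admissible. We think of $[0,t]$ as a track that the long run will traverse at unit speed. One point $\ell$ of the track will be the least probable state. The only short runs as probable as the full traversal will be those that first approach $\ell$ and then move away from it. We begin by finding a function that is positive on average along the track and negative along all such short runs.

The set $D=\mathcal F\cap(t-1-\mathcal F)$ is well ordered in both directions, hence finite. If the intervals $[x,x+1]$, $x\in D$, covered $[0,t]$, then the elements of $D$ would satisfy (3). The uncovered part of $[0,t]$ is therefore nonempty and relatively open. Fix an uncovered point $\ell\in(0,t)$ that is not fusible.

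A *hairpin* is a path $\psi:[0,1]\to\mathbb R$ of the form

$$\psi(u)=\begin{cases}\ell+\sigma_1(a+\alpha-u),&u\le\alpha,\\ \ell+\sigma_2(a+u-\alpha),&u\ge\alpha,\end{cases}$$

where $0\le a\le t+1$, $0\le\alpha\le1$, $\sigma_1,\sigma_2\in\{-1,1\}$, and $\sigma_1=\sigma_2$ unless $a=0$.

**LEMMA 3.2.** *There are $\delta_0>0$ and a continuous function $F:\mathbb R\to[-1,1]$, equal to $-1$ on $\{p:|p-\ell|\ge t+1\}$, such that*

$$\frac1t\int_0^tF(p)\,dp\ge2\delta_0,\qquad \int_0^1F(\psi(u))\,du\le-2\delta_0\quad\text{for every hairpin }\psi.$$

PROOF. For a hairpin $\psi$ and a function $V$, write $\beta=1-\alpha$ and

$$\Delta_\psi V=\sigma_1\big[V(\ell+\sigma_1(a+\alpha))-V(\ell+\sigma_1a)\big]+\sigma_2\big[V(\ell+\sigma_2(a+\beta))-V(\ell+\sigma_2a)\big].$$

If $V$ is continuously differentiable, then $\Delta_\psi V=\int_0^1V'(\psi(u))\,du$. We first construct a Borel function $W$ with

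$$W(t)>W(0),\qquad \Delta_\psi W\le0\quad\text{for every hairpin }\psi. \tag{7}$$

No $x\in[\ell-1,\ell]$ belongs to $D$, so $d(x)+d(t-1-x)>0$ on this interval. By Lemma 2.1 these numbers lie in the well-ordered set $\mathcal F-(t-1)$, so they have a positive minimum. Let $c>0$ be no larger than this minimum and no larger than $d(\ell)$. Define

$$W(p)=\begin{cases}d(p),&p\le\ell,\\ c-d(t-p),&p>\ell.\end{cases}$$

Then $W(t)-W(0)=c$. There are three cases for $\Delta_\psi W$.

(a) If $\sigma_1=\sigma_2=-1$, put $p=\ell-a$. Then $\Delta_\psi W=2d(p)-d(p-\alpha)-d(p-\beta)\le0$, by (5).

(b) If $\sigma_1=\sigma_2=1$, and either $a>0$ or $0<\alpha<1$, put $y=t-\ell-a$. Then

$$\Delta_\psi W\le2d(y)-d(y-\alpha)-d(y-\beta)\le0.$$

The first inequality is an equality when $a>0$. When $a=0$, it holds because $W(\ell)\ge c\ge c-d(t-\ell)$.

(c) In the remaining cases, $\Delta_\psi W=W(x+1)-W(x)$ for some $x\in[\ell-1,\ell]$. If $x>\ell-1$, this equals $c-d(t-1-x)-d(x)\le0$. If $x=\ell-1$, it equals $d(\ell)-d(\ell-1)$, which is nonpositive by (5) with $\alpha=0$.

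This proves (7).

All hairpins take their values in $I=[\ell-t-2,\ell+t+2]$. Their parameters range over a compact set, and their occupation measures depend weakly continuously on the parameters. So the mixtures of these occupation measures form a convex, weakly compact set of probability measures on $I$.

Suppose that this set contained the uniform law on $[0,t]$, with mixing measure $\mu$. Integrating $V'$ would give

$$\frac{V(t)-V(0)}{t}=\int\Delta_\psi V\,\mu(d\psi)\qquad\text{for all }V\in C^1(I).$$

Each side is the integral of $V$ against a finite signed measure on $I$. The identity would therefore extend to all bounded Borel functions, contradicting (7).

By the Hahn–Banach theorem, some continuous $F$ on $I$ strictly separates the uniform law from the mixtures. After adding a constant and rescaling, we have $|F|\le1$, and the two required inequalities hold for some $\delta_0>0$. Finally, replace $F(p)$ by $\max\{-1,\,F(p)-2\operatorname{dist}(p,[0,t])\}$ and extend it by $-1$ outside $I$. This leaves $F$ unchanged on $[0,t]$ and does not increase it anywhere on $I$. □

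**3.3.** *Construction of the chain.* We now prove Theorem 1.1(ii). Choose $0<\eta<1/2$ such that

$$|F(p)-F(p')|\le\delta_0\qquad\text{whenever }|p-p'|\le3\eta. \tag{8}$$

Put $T=t+1$ and $\kappa=24T/\eta^2$. For a large integer $N$, define

$$w_j=\kappa(N+j),\qquad \rho_0=0,\qquad \rho_j=\sum_{i=1}^j\frac1{w_i}.$$

Let $J$ be the least integer with $\rho_J\ge2T+2$. Since $\rho_j\ge\kappa^{-1}\log\frac{N+j+1}{N+1}$, we have $J\le AN$ for a constant $A\ge1$ that depends only on $t$.

The state space is the cycle obtained from $\{-J,\dots,J\}$ by identifying $-J$ with $J$. We call $|k|$ the *level* of the state $k$. Along each edge between the levels $j-1$ and $j$, the chain jumps

- toward level $j-1$ at rate $w_j$;
- toward level $j$ at rate $2w_j$ if $j\ge2$, and at rate $w_1/2$ if $j=1$.

This chain is irreducible and reversible, with

$$\pi(k)=2^{|k|-2}\pi(0)\quad(k\ne0),\qquad \pi(0)=\tfrac43\,2^{-J}\ge e^{-AN}.$$

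Let $f(k)=F(\ell+\operatorname{sgn}(k)\rho_{|k|})$; at level $J$ both signs give $-1$. Write

$$Z_u=\rho_{|X_u|},\qquad Y_u=\ell+\operatorname{sgn}(X_u)Z_u,$$

so that $f(X_u)=F(Y_u)$. The rates are chosen so that $Z$ has drift exactly 1 at every level below $J$. The next lemma is a standard exponential martingale estimate, as in Freedman (1975).

**LEMMA 3.3.** *Start the chain from a state $k$ of level $j$, with $\rho_j\le T$. Let $B$ be the event that $|Z_u-Z_0-u|\ge\eta$ at some time $u\le T$ before the level first falls below $j$. Then*

$$P_k[B]\le2e^{-2(N+j)}.$$

PROOF. Put $\xi_u=Z_u-Z_0-u$ and $w=\kappa(N+j)$. Stop the chain at time $T$, or when the level falls below $j$, or when $|\xi_u|\ge\eta$, whichever comes first. Before this time $Z_u<2T+1$, so the level lies in $[j,J-1]$.

From such a level, the jumps of $Z$ have size at most $1/w$. The sum of their squares, weighted by their rates, is at most $3/w$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the stopped process $\exp(v\xi_u-3v^2u/w)$ is a supermartingale whenever $|v|\le w$. Taking $v=\pm\eta w/(6T)$ gives

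$$P_k[B]\le2\exp\left(-\frac{\eta^2w}{12T}\right)=2e^{-2(N+j)}.\qquad\square$$

**LEMMA 3.4.** *For all large $N$,*

$$P_\pi[S_1>-\delta_0]\le e^{-N}\pi(0),\qquad P_\pi[S_t/t\ge\delta_0]\ge\pi(0)/5.$$

PROOF. Let $a=\min_{0\le u\le1}Z_u$. Let $\tau$ and $\tau'$ be the infimum and the supremum of the times in $[0,1]$ at which $Z_u=a$. If $a>T$, then $S_1=-1\le-\delta_0$.

Let $E$ be the event that $a\le T$ and that $|Z_u-a-(u-\tau)|\ge\eta$ for some $u\in[\tau,1]$. The time $\tau$ is either $0$ or a jump time, and on $E$ the path that starts at time $\tau$ belongs to $B$. We take a union bound over time $0$ and all jump times in $(0,1]$.

The expected number of jumps into $k$ is $\pi(k)q(k)$, where $q(k)\le3\kappa(N+|k|+1)$ is the total jump rate of $k$. The strong Markov property and Lemma 3.3 give

$$P_\pi[E]\le\pi(0)\sum_{j\ge0}2^j\cdot4\kappa(N+j+1)\cdot2e^{-2(N+j)}\le\tfrac12e^{-N}\pi(0)$$

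for large $N$. By reversibility, the corresponding event $E'$ for the time-reversed path has the same probability.

Suppose that $a\le T$ and that neither $E$ nor $E'$ occurs. Apart from finitely many values of $u$,

$$|Z_u-a-(u-\tau)|<\eta\ \text{ on }[\tau,1],\qquad |Z_u-a-(\tau'-u)|<\eta\ \text{ on }[0,\tau'].$$

The first inequality gives $\tau'-\tau\le\eta$. Hence $Z_u$ is within $2\eta$ of $a+|u-\tau|$, and level $J$ is not visited.

If $a>0$, the sign of $X_u$ is therefore constant on $[0,1]$. If $a=0$, it is constant on $[0,\tau)$ and on $(\tau',1]$, while $Z_u\le2\eta$ on $[\tau,\tau']$. In both cases $Y_u$ stays within $3\eta$ of a hairpin with parameters $a$ and $\alpha=\tau$. By Lemma 3.2 and (8), $S_1\le-\delta_0$. This proves the first inequality of the lemma.

For the second, condition on $X_\ell=0$. The future and the reversed past are then independent copies of the chain started from $0$. Each avoids $B$ with probability at least $1-2e^{-2N}$. In that case it visits neither $0$ nor level $J$ during the time interval $[\eta,T]$, so it keeps one sign there. By symmetry the two signs are equally likely.

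Thus, with conditional probability at least $(1/2-e^{-2N})^2\ge1/5$, both copies avoid $B$, the future is positive and the past is negative. Then $|Y_u-u|\le3\eta$ on $[0,t]$, and Lemma 3.2 and (8) give $S_t/t\ge\delta_0$. □

Take $\theta=1/(2A)$. Lemma 3.4 and the bound $\pi(0)\ge e^{-AN}$ yield

$$P_\pi[S_t/t\ge\delta_0]^{1+\theta}\ge\frac{e^{-N/2}}{25}\,\pi(0)\ge\frac{e^{N/2}}{25}\,P_\pi[S_1>-\delta_0]. \tag{9}$$

To bound the spectral gap, let $h(k)=(2/3)^{|k|}$. At a level $j$ with $1\le j<J$,

$$\Lambda h=\left(-\tfrac23w_{j+1}+\tfrac12w_j\right)h\le-\frac{\kappa N}{6}\,h,$$

and at level $0$ we have $\Lambda h=-w_1h/3$. So the matrix obtained from $-\Lambda$ by deleting the state $J$ has smallest eigenvalue at least $\kappa N/6$. By interlacing, $\lambda_1\ge\kappa N/6$.

Finally, the three highest levels carry $5/6$ of the mass of $\pi$, and $f=-1$ on them. Hence $-1\le\pi f\le-2/3$. Replace $f$ by $(f-\pi f)/2$, and take $\gamma=-\pi f/2$ (computed with the original $f$) and $\delta=\delta_0/4$. For large $N$, inequality (9) gives (4). □

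**3.4.** *Nonreversible chains.* Let $\varphi$ be a cosine of period 1. On $\mathbb Z/N\mathbb Z$, let the chain jump from $k$ to $k+1$ at rate $N$, and put $f(k)=\varphi(k/N)$. As $N\to\infty$, the pair $(S_1,S_t)$ converges in law to

$$\left(0,\ \int_0^t\varphi(U+u)\,du\right),$$

where $U$ is uniform on $[0,1]$. If $t$ is not an integer, the second coordinate is centered and nondegenerate. For small $\gamma>0$, the left side of (1) then stays bounded below, while the probability on the right tends to 0. Together with the block argument of the Introduction, this gives the following.

**PROPOSITION 3.5.** *Inequality (1) holds for all irreducible finite chains, reversible or not, with a constant depending only on $r$, if and only if $r$ is an integer.*

**4. Discrete time.** Let $(X_i)$ be an irreducible chain in discrete time on a finite set, and write $t_n=\sum_{i=1}^nf(X_i)$. The analogue of (1) is

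$$P_\pi[t_m/m\ge\gamma]\le C\,P_\pi[t_n/n\ge\gamma]. \tag{10}$$

The proof of Lemma 3.1 reflects the path at a point where the sum can also be cut. A discrete path is reflected at a sample and cut between two samples, and this mismatch changes the answer.

**4.1.** *Reversible chains.*

**THEOREM 4.1.** *Fix positive integers $n,m$ and a number $b>0$. Consider all irreducible reversible finite chains whose eigenvalues other than 1 lie in $[-b,b]$. Inequality (10) holds for all these chains, all $f$ and all $\gamma$, with one finite constant, if and only if $n$ divides $m$.*

PROOF. If $n$ divides $m$, take $C=m/n$. Otherwise $n\ge2$. For $j\ge0$, put $W(j)=0$ if $n$ divides $j$, and $W(j)=2^{-j}$ if not. On $\{1,\dots,m+1\}$, let

$$f(j)=W(j)-W(j-1)\quad(j\le m),\qquad f(m+1)=-n.$$

Let $\epsilon>0$ be small and $\epsilon_j=\epsilon^{2^j}$. From $j\ge2$, the chain moves to $j-1$ with probability $\epsilon_j$. Otherwise it moves to $j+1$, or stays put if $j=m+1$. From 1 it moves to 2. This chain is irreducible and reversible, and

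$$\pi(i)\le\frac{\pi(1)}{\epsilon_2\cdots\epsilon_i}=\frac{\epsilon^4\,\pi(1)}{\epsilon_{i+1}}\qquad(i\le m).$$

As $\epsilon\to0$, the symmetric matrix similar to its transition matrix tends to $\operatorname{diag}(0,\dots,0,1)$. The eigenvalue condition therefore holds for small $\epsilon$.

The trajectory $1,2,\dots,m$ has sum $2^{-m}$ and probability $(1-o(1))\pi(1)$.

Now consider a trajectory of length $n$. If it visits $m+1$, its sum is negative. If not, let $i$ be its smallest state, and read the trajectory outward in both directions from a visit to $i$. By reversibility, its probability is $\pi(i)$ times the product of the transition probabilities of the steps so read. If one of these steps goes down, the probability is at most $\pi(i)\epsilon_{i+1}\le\epsilon^4\pi(1)$. If they all go up, the sum is

$$W(i+\alpha)+W(i+\beta)-W(i)-W(i-1),\qquad \alpha,\beta\ge0,\quad\alpha+\beta=n-1.$$

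When $\alpha\beta=0$, this equals $W(i-1+n)-W(i-1)\le0$. When $\alpha,\beta\ge1$, the first two terms add up to at most $2^{-i}$. Also $W(i)+W(i-1)\ge2^{-i}$, because $n$ does not divide both $i$ and $i-1$. So the sum is again nonpositive.

It follows that $P_\pi[t_n>0]\le m2^n\epsilon^4\pi(1)$. With $\gamma=2^{-m}/m$ and $\epsilon\to0$, no constant can satisfy (10). □

**4.2.** *Multiplicative symmetrizations.* Let $P$ be a transition matrix with stationary distribution $\pi$, and let $P^*$ be its adjoint in $l^2(\pi)$. The reversible kernel $K=P^*P$ was used by Fill (1991) and Lezaud (1998) to study nonreversible chains. A chain with such a kernel has a hidden state between consecutive samples, at which it can be both reflected and cut.

Let $C(n,m)\in[1,\infty]$ be the best constant in (10) over all $f$, all $\gamma$ and all irreducible finite chains with a kernel of this form.

**THEOREM 4.2.** *If $r$ is admissible, there is an integer $j$ such that $C(n,rn)$ is at most the constant (6) for every multiple $n$ of $2^j$. If $r>0$ is not admissible, then $C(n,m)\to\infty$ as $n\to\infty$ and $m/n\to r$.*

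PROOF. Form a stationary sequence $\dots,H_0,X_1,H_1,X_2,\dots$ in which $H_i$ is drawn from $P^*(X_i,\cdot)$ and $X_{i+1}$ from $P(H_i,\cdot)$. Then $(X_i)$ has kernel $K$. Given $H_i$, the sequences $(X_{i+1},H_{i+1},\dots)$ and $(X_i,H_{i-1},\dots)$ are independent and have the same law.

Only finitely many times occur in the argument of Section 3.1, and all are dyadic rationals. Let $2^j$ be a common denominator. Multiply these times by $n$, put $g_y(x)=P[t_{ny}>0\mid H_0=x]$, and replace $e^{u\Lambda}$ by the contraction $(PP^*)^{nu}$. The argument then applies unchanged.

If $r$ is not admissible, fix $C$ and take the chain of Theorem 1.1(ii), with $s=1$. Sampled at the times $i/n$, it has kernel $e^{\Lambda/n}=P^*P$, where $P=e^{\Lambda/(2n)}$. The two empirical means converge almost surely to $S_1$ and $S_r/r$. Hence (4) gives $\liminf C(n,m)\ge C$. □

**5. Consequences for simulation.** We return to reversible chains in continuous time. Suppose that a run of length $s$ is known to satisfy $P_\pi[S_s/s\ge\gamma]\le p$, perhaps from repeated pilot runs. If $t/s$ is admissible, this guarantee passes to length $t$ without any knowledge of the spectral gap. For an initial distribution $q$, the Cauchy–Schwarz inequality gives

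$$P_q[S_t/t\ge\gamma]\le\|q/\pi\|_2\,\sqrt{Cp}.$$

Theorem 1.1 also bears on other measures of error.

**COROLLARY 5.1.** *If $t/s$ is admissible, then $E_\pi\phi(S_t/t)\le C\,E_\pi\phi(S_s/s)$, with $C$ given by (6), for every $\phi\ge0$ that is nonincreasing to the left of some point and nondecreasing to the right of it. If $t/s$ is not admissible, there are an irreducible reversible finite chain and a function $f$ with*

$$E_\pi|S_t/t-\pi f|>E_\pi|S_s/s-\pi f|.$$

PROOF. Each set $\{\phi>v\}$ is a disjoint union of at most two half-lines, or is empty. Apply (1), or its version with strict inequalities, to $f$ and to $-f$, and integrate over $v\ge0$.

For the second statement, take $C=1/\delta$ in (4). Then

$$E_\pi(S_s/s-\gamma)_+\le P_\pi[S_s/s\ge\gamma]<\delta\,P_\pi[S_t/t\ge\gamma+\delta]\le E_\pi(S_t/t-\gamma)_+.$$

Add an isolated state on which $f=1$, and give it stationary mass $\gamma$. The mean of $f$ becomes $\gamma$, and the mean absolute error at time $u$ becomes

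$$2\gamma(1-\gamma)+2(1-\gamma)\,E_\pi(S_u/u-\gamma)_+,$$

where the expectation refers to the original chain. This is strictly larger at $u=t$ than at $u=s$. Now join the new state to an old one by small rates in detailed balance. By continuity, the strict inequality persists. □

So the mean absolute error of a run $1000+1/3$ times longer can be larger, although its mean square error never is.

THE SIZE OF THE MARGIN. If $\|f\|_\infty\le1$, then $|S_t/t-S_{t'}/t'|\le2|t-t'|/t$. Hence, for any ratio $r$ and any admissible $r'$,

$$P_\pi\left[S_t/t\ge\gamma+2|r-r'|/r\right]\le C(r')\,P_\pi[S_s/s\ge\gamma],$$

where $C(r')$ is the constant (6). The margin $\delta$ in (4) is therefore at most $\operatorname{dist}(r,\mathcal R)/r$. A small loss in the level restores the comparison, with a constant that grows with the complexity of the fusible numbers used.

We have not determined the best constants in (1). Nor do we know whether $S_t/t$ is smaller than $S_s/s$ in the convex order at the noninteger admissible ratios. By Corollary 5.1, these are the only ratios for which that question remains open.
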